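# The Sample Complexity of Data-Driven Robust Predictive Control and the Cost of Interval Matrix Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how the amount of data needed for robust control grows with the state dimension $n$, when the controller must work for every linear model consistent with the data and with a componentwise disturbance bound. If the disturbances have bounded conditional densities, every causal experiment with bounded state-to-noise ratio needs order $n^{3/2}$ samples, whatever the plant. For uniform disturbances, at most $n$ inputs, and randomly excited experiments with dimension-free stability bounds, this order is also sufficient, whereas the tightest interval matrix model needs order $n^2$. In the same setting, a new uncertainty model computed by semidefinite programming becomes robustly stabilizable after $O(n^{7/4})$ samples of white excitation. It attains the optimal order $n^{3/2}$ under periodic excitation, if the controllability Gramian is well conditioned and the amplitude exceeds a constant. The model supports a recursively feasible predictive controller.

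## I. Introduction

Predictive controllers can be designed from measured trajectories, with no model given in advance [1]. When disturbances are only known to be bounded, the data determine a set of models, and a deterministic guarantee must cover all of them [2]. This set is complicated, so it is usually enclosed in a simpler one, such as a matrix zonotope [3] or an ellipsoid [4], [5]. Quartullo, Garulli and Leomanni [6] use interval matrices, obtained either from a pseudoinverse of the data or by set-membership identification. They compare the two on a system with two states, and leave open how other representations trade conservatism against computation.

A natural measure of conservatism is the number of samples $T$ that a representation needs before a robust design exists. For random disturbances with positive density at their bounds, the consistent set shrinks essentially as $1/T$ [7], [8], and this rate is optimal [9]. Less is known about the dependence on dimension. With $n$ states and $m$ inputs, the diameter bound of [8] is of order $n^{3/2}(n+m)^2/T$, up to logarithms. Static regression is treated in [10], and experiment design under deterministic noise bounds in [11], [12]. If the guarantee itself may rely on the noise distribution, about $n$ samples suffice, since least squares has spectral error of order $\sqrt{n/T}$ up to logarithms [13].

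In this paper, the sample sizes needed for deterministic guarantees are found up to constant factors. At a fixed state-to-noise ratio, the results are as follows.

i) Order $n^{3/2}$ samples are necessary, for every plant and causal experiment, if the disturbances do not concentrate at their bounds (Assumption 1). With fewer samples, some consistent model cannot be kept bounded by any controller.

ii) For uniform disturbances and the stable random experiments of Assumption 2, the consistent set becomes robustly stabilizable at order $n^{3/2}$. Its interval hull does so only at order $n^2$, and the usual row-wise ellipsoids need at least that many samples.

iii) A new semidefinite representation needs $O(n^{7/4})$ samples under white excitation. It needs the optimal $O(n^{3/2})$ when a well-controllable plant is excited periodically with sufficient amplitude.

Randomness is used only to estimate the size of these sets. The safety of the resulting controller does not depend on it.

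Section II gives notation and a geometric tool. Section III defines the uncertainty models and the experiments. Section IV presents the new scheme and the main results, and Section V illustrates them. Section VI concludes. The longer proofs are in the Appendix.

## II. Notation and preliminaries

The Euclidean and spectral norms are written $\|\cdot\|$, and $|M|$ is the entrywise absolute value. The interval matrix with center $M$ and radius $\Delta$ is $M\oplus[\![\Delta]\!]$. The standard Gaussian measure is $\gamma$.

The letters $c,C,n_0$ denote positive constants that may change from line to line. They are absolute in Proposition 1 and Theorem 1. Elsewhere they depend only on the number $L$ of Assumption 2. *With high probability* (w.h.p.) means with probability at least $1-e^{-cn}$, for all $n\ge n_0$.

A model is a matrix $\Theta'=[A'\ B']$. A set of models has a *common gain* if some $K$ makes $A'+B'K$ Schur for all its members. The set is *quadratically stabilizable* if, for some $K$, these matrices also share a quadratic Lyapunov function.

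A model has an *uncontrollable integrator* if $q^\top[A'-I\ \ B']=0$ for some $q\ne0$. The constant disturbance $\operatorname{sign}(q)$ then drives $q^\top x$ to infinity for every input. No controller, even a nonlinear or adaptive one, can enforce a bounded state constraint on such a model.

The next result produces models of this kind. Its proof borrows an idea from discrepancy theory [14], [15].

**Proposition 1.** Let $n\ge n_0$, and let $\mathcal Q_1,\dots,\mathcal Q_n\subseteq\mathbb R^n$ be closed, convex and symmetric about the origin, with $\gamma(\mathcal Q_i)\ge e^{-n/250}$. There is a matrix $D$, with $i$-th row in $(2/n)\mathcal Q_i$, such that $I-D$ is singular. Consequently, for any $\Theta=[A\ B]$ and $M=[A-I\ \ B]$, the model $\Theta-DM$ has an uncontrollable integrator.

*Proof.* See Appendix.

## III. Problem Formulation

The plant is
$$x(k+1)=\Theta\phi(k)+w(k),\qquad \phi(k)=\begin{bmatrix}x(k)\\u(k)\end{bmatrix}\in\mathbb R^{n+m}, \tag{1}$$
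where $\Theta=[A\ B]$ is unknown and has rows $\theta_i^\top$. The disturbance lies in $\mathcal W=[-1,1]^n$. Any positive componentwise bounds reduce to this case by scaling the states. One trajectory is observed, and $\Phi=[\phi(0)\cdots\phi(T-1)]$.

### A. Uncertainty models

For row $i$, the data give the $2T$ inequalities
$$\ell^\pm_{ik}(\theta)=1\mp\big(x_i(k+1)-\theta^\top\phi(k)\big)\ge0,\qquad 0\le k<T. \tag{2}$$
They define a polyhedron $\mathcal P_i$. The *consistent set* $\Sigma_T$ consists of the models whose $i$-th row lies in $\mathcal P_i$ for every $i$. With the slacks $s_{ik}=1-|w_i(k)|$,
$$|d^\top\phi(k)|\le s_{ik}\ \text{ for all }k<T\quad\Longrightarrow\quad\theta_i\pm d\in\mathcal P_i. \tag{3}$$

Three existing enclosures of $\Sigma_T$ are considered.

- The set-membership model $\mathcal I_{SM}$ of [6] is the smallest interval matrix containing $\Sigma_T$.
- The pseudoinverse model of [6] is $\mathcal I_{DD}=X_+\Phi^\dagger\oplus[\![\mathbf 1\mathbf 1^\top|\Phi^\dagger|]\!]$. Here $X_+=[x(1)\cdots x(T)]$, and $\Phi$ must have full row rank.
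- A *weighted ellipsoidal model* replaces each $\mathcal P_i$ by
$$\Big\{\theta:\ \sum_k\lambda_{ik}\big(x_i(k+1)-\theta^\top\phi(k)\big)^2\le1\Big\},\qquad\lambda_{ik}\ge0,\quad\sum_k\lambda_{ik}=1. \tag{4}$$
The weights may depend on all the data. These sets underlie [4] and the row-wise S-procedure with one multiplier per sample.

The scheme of [6] assumes that its interval matrix has a common gain. For $\mathcal I_{DD}$, no amount of data can secure this unless the signals grow with $n$.

**Proposition 2.** If $\|x(k)\|_\infty<n/2$ for all $k<T$, then $\mathcal I_{DD}$ has no common gain.

*Proof.* Let $b_j=\|\Phi^\dagger e_j\|_1$ for $j\le n$. Then $1=e_j^\top\Phi\Phi^\dagger e_j\le b_j\max_k|x_j(k)|$, so $b^\top\mathbf 1>2$. Adding $t\mathbf 1b^\top$ to the $A$-block of the center stays in $\mathcal I_{DD}$ for $|t|\le1$. Lemma 1 in the Appendix excludes a common gain. ∎

### B. Disturbances and experiments

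The lower bound needs only the following condition.

**Assumption 1.** There are a number $\beta$ and a filtration $(\mathcal F_k)$ such that $\phi(k)$ is $\mathcal F_k$-measurable and $\Pr(s_{ik}\le s\mid\mathcal F_k)\le\beta s$ for all $i,k$ and $s\ge0$.

This allows any causal input policy and any dependence among the disturbance components. Independent uniform disturbances give $\beta=1$. The remaining results concern two specific experiments.

**Assumption 2.** One has $m\le n$, and the entries of $w(k)$, $k\in\mathbb Z$, are independent and uniform on $[-1,1]$. Data are collected in steady state under $u(k)=K_0x(k)+\sigma\nu(k)$, with $\nu$ independent of $w$. For $A_0=A+BK_0$ and some $L\ge2$,
$$\|B\|\le L,\qquad\|K_0\|\le L,\qquad\|A_0^j\|\le L(1-1/L)^j\quad(j\ge0).$$
One of the following holds.

- **(W)** $\sigma=1$, and all entries of $\nu$ are independent and uniform on $[-1,1]$.
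- **(P)** $\sigma\ge C_0$, the signal $\nu$ has period $N=C_0n$, and its entries within one period are independent and uniform on $[-1,1]$. Moreover, $\sum_{j\ge0}A_0^jBB^\top(A_0^j)^\top\succeq I/L$.

The integer $C_0$ depends only on $L$ and is fixed in the Appendix. None of the uncertainty models uses $L$ or the distribution of $w$.

## IV. Sample-Optimal Robust Predictive Control

The ellipsoids (4) use only the products $\ell^+_{ik}\ell^-_{ik}$ of two inequalities from the same sample. Those two are never both nearly active. The new model also multiplies inequalities from different samples, as lift-and-project relaxations do [16].

Let $\ell_i(\theta)\in\mathbb R^{2T}$ collect the functions (2). For each row, minimize $r_i$ over $r_i\ge0$, $\hat\theta_i$ and entrywise nonnegative matrices $\Lambda$, subject to
$$\|\theta-\hat\theta_i\|^2+\ell_i(\theta)^\top\Lambda\,\ell_i(\theta)\le r_i^2\qquad\text{for all }\theta\in\mathbb R^{n+m}. \tag{5}$$
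With $t=r_i^2-\|\hat\theta_i\|^2$, condition (5) is a linear matrix inequality of order $n+m+1$ in $(\hat\theta_i,\Lambda,t)$. The cost $t+\|\hat\theta_i\|^2$ is convex quadratic, so this is a semidefinite program of polynomial size. Any feasible point with $r_i$ at most twice the infimum will do.

Let $\hat\Theta$ have rows $\hat\theta_i^\top$, let $r=\max_ir_i$, and define
$$\mathcal B_T=\{\Theta':\ \|\theta_i'-\hat\theta_i\|\le r\text{ for all }i\}.$$
Since $\ell_i\ge0$ on $\mathcal P_i$, condition (5) gives $\Sigma_T\subseteq\mathcal B_T$ with no probabilistic assumption.

Now impose $(x,u)\in\mathcal X\times\mathcal U$, a polytope whose points have largest norm $\varrho$. Fix a gain $K$ and a horizon $H$, and consider sequences $v$ with $v(j)=0$ for $j\ge H$. Let $\mathcal D(\Theta',\alpha)$ be the set of pairs $(x(0),v)$ for which every trajectory of
$$x(j+1)\in\Theta'\phi(j)\oplus\alpha\mathcal W,\qquad u(j)=Kx(j)+v(j),$$
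satisfies the constraints for all $j\ge0$. This is the feasible set of the constraint-tightening controller of [17], with the maximal admissible terminal set.

The proposed controller sets $\eta=r\varrho$. At each state $x$, it minimizes $\sum_j\|v(j)\|^2$ subject to $(x,v)\in\mathcal D(\hat\Theta,1+\eta)$, and applies $Kx+v(0)$. Its online problem is therefore that of a controller with a known model.

**Proposition 3.** For every $\Theta'\in\Sigma_T$,
$$\mathcal D(\Theta',1+2\eta)\subseteq\mathcal D(\hat\Theta,1+\eta)\subseteq\mathcal D(\Theta',1). \tag{6}$$
If the controller is initially feasible, it remains feasible and satisfies the constraints, for every such plant and all disturbances in $\mathcal W$.

*Proof.* For $\phi\in\mathcal X\times\mathcal U$ one has $\|(\Theta'-\hat\Theta)\phi\|_\infty\le\eta$. Hence
$$\Theta'\phi\oplus\mathcal W\subseteq\hat\Theta\phi\oplus(1+\eta)\mathcal W\subseteq\Theta'\phi\oplus(1+2\eta)\mathcal W.$$
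Induction along a trajectory gives (6). By the first inclusion above, the next state is one of those predicted, so the shifted sequence $v$ is feasible there. ∎

The main results follow. The first says that the state must travel a distance of order $n^2$ during the experiment. Define
$$V_T=\sum_{k<T}\|x(k+1)-x(k)-w(k)\|.$$

**Theorem 1.** Let Assumption 1 hold, for an arbitrary plant with any number of inputs. W.h.p., for every $T$ with $\beta V_T\le cn^2$, the set $\Sigma_T$ contains a model with an uncontrollable integrator. In particular, this applies if $\|x(k)\|\le R\sqrt n$ for $k\le T$ and
$$T\le\frac{c\,n^{3/2}}{\beta(2R+1)}.$$

*Proof.* See Appendix.

**Theorem 2.** Let Assumption 2 hold, let $T\ge Cn$, and fix a unit vector $e\in\mathbb R^{n+m}$. W.h.p., for every $i$:

(a) every $\theta\in\mathcal P_i$ satisfies $\|\theta-\theta_i\|\le Cn/(\sigma T)$;

(b) some $d$ satisfies $\theta_i\pm d\in\mathcal P_i$ and $e^\top d\ge cn/(\sigma T)$;

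(c) $r_i\le Cn/(\sigma T)$ in case (P), and $r_i\le Cn^{5/4}/T$ in case (W).

*Proof.* See Appendix.

Thus $\Sigma_T$ has Frobenius diameter of exact order $n^{3/2}/(\sigma T)$. In case (W), this improves by a factor $n^2$ on the bound of [8], which covers more general regressors. Parts (a) and (b) also explain the cost of intervals: each side of the smallest box around $\mathcal P_i$ is comparable to the whole diameter of $\mathcal P_i$.

**Theorem 3.** Let Assumption 2 hold and let $T\ge Cn$. W.h.p.:

(a) $\Sigma_T$ contains a model with an uncontrollable integrator if $T\le cn^{3/2}/\sigma$, and is quadratically stabilizable if $T\ge Cn^{3/2}/\sigma$;

(b) every interval matrix containing $\Sigma_T$ contains a model with an uncontrollable integrator if $T\le cn^2/\sigma$, and $\mathcal I_{SM}$ is quadratically stabilizable if $T\ge Cn^2/\sigma$;

(c) no weighted ellipsoidal model has a common gain if $T\le cn^2/\sigma^3$;

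(d) $\mathcal B_T$ is quadratically stabilizable if $T\ge Cn^{3/2}/\sigma$ in case (P), and if $T\ge Cn^{7/4}$ in case (W).

*Proof.* See Appendix.

In case (P), Theorem 2 gives $\eta\le Cn\varrho/(\sigma T)$. For box constraints of fixed width, this is $O(n^{3/2}/(\sigma T))$. By (6), the controller is then feasible wherever the known-model controller is feasible for disturbances in $(1+2\eta)\mathcal W$. No nominal model covers all consistent one-step predictions with an inflation of smaller order. This follows from Theorem 2(b), with $e$ pointing to a farthest point of $\mathcal X\times\mathcal U$.

## V. Example

Take $n/2$ copies of the double integrator used in [6], with unit disturbance bounds. The designer does not know that the copies are decoupled. Each block has
$$A=\begin{bmatrix}1&1\\0&1\end{bmatrix},\qquad B=\begin{bmatrix}0\\1\end{bmatrix},\qquad K_0=\begin{bmatrix}-1&-2\end{bmatrix}.$$
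Then $A_0^2=0$ and $\|A_0\|=2$. The smallest eigenvalue of the Gramian is $(3-\sqrt5)/2>1/3$. Both experiments of Assumption 2 are therefore available with $L=3$, for every even $n$.

Table I lists the consequences. Its first row follows from the proof of Proposition 2: here $\|x(k)\|\le C\sigma\sqrt n$, so $b^\top\mathbf 1>2$ for large $n$.

**Table I.** Samples needed for a common gain, for fixed $\sigma$ and large $n$.

| Model | Construction | Samples |
|---|---|---|
| $\mathcal I_{DD}$ | pseudoinverse | no number suffices |
| $\mathcal I_{SM}$ | linear programs | order $n^2$ |
| Ellipsoids (4) | any weights | at least order $n^2$ |
| $\mathcal B_T$, white input | program (5) | at most order $n^{7/4}$ |
| $\mathcal B_T$, periodic input | program (5) | order $n^{3/2}$ |
| $\Sigma_T$ | exact | order $n^{3/2}$ |

The constants have not been optimized, so the table makes no prediction for small systems.

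## VI. Conclusions

Under the stated assumptions, deterministic data-driven guarantees require order $n^{3/2}$ samples, and interval matrices raise this to $n^2$. Products of inequalities from different samples remove the loss when a well-controllable plant is excited periodically. For white excitation, it remains open whether an efficient method can close the gap between $n^{3/2}$ and $n^{7/4}$.

## Appendix

### A. Auxiliary material

Let $g$ be a standard Gaussian vector. For a bounded set $\mathcal H$, write $\operatorname{gw}\mathcal H=\mathbb E\sup_{h\in\mathcal H}g^\top h$ and $\operatorname{rad}\mathcal H=\sup_{h\in\mathcal H}\|h\|$. Let $f(t)=\Pr(|g_1|\le t)$. Four standard facts are used.

- *Concentration* [18]. If $F$ is 1-Lipschitz, then $\operatorname{Var}F(g)\le1$ and $\Pr(F(g)-\mathbb EF(g)\ge t)\le e^{-t^2/2}$.
- *Šidák's inequality* [19]. One has $\gamma\{z:|z^\top\psi_k|\le t_k\ \forall k\}\ge\prod_kf(t_k/\|\psi_k\|)$, where a zero vector contributes the factor 1.
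- *Sudakov's inequality* [20]. A $\delta$-separated subset of $\mathcal H$ has at most $\exp(C(\operatorname{gw}\mathcal H)^2/\delta^2)$ points.
- *Chevet's inequality* [20]. For a matrix $Z$ with independent standard Gaussian entries, $\mathbb E\sup_{d\in\mathcal G,h\in\mathcal H}d^\top Zh\le C(\operatorname{gw}\mathcal G\operatorname{rad}\mathcal H+\operatorname{gw}\mathcal H\operatorname{rad}\mathcal G)$.

The first lemma is the classical gain-margin argument [21].

**Lemma 1.** If $F+tab^\top$ is Schur for all $t\in[-1,1]$, then $|b^\top a|\le2$.

*Proof.* The function $h(z)=zb^\top(I-zF)^{-1}a$ is analytic in the unit disc, with $h(0)=0$ and $h'(0)=b^\top a$. Since
$$\det\big(I-z(F+tab^\top)\big)=\det(I-zF)\,(1-th(z)),$$
it omits $(-\infty,-1]\cup[1,\infty)$. The map $2z/(1+z^2)$ sends the disc conformally onto the complement of these rays. The Schwarz lemma gives $|h'(0)|\le2$. ∎

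Call a random matrix *regular* if it is a linear function of a sequence of independent variables uniform on $[-1,1]$, through a map of norm at most $C$ from $\ell_2$ to the Frobenius norm. Transposes and submatrices of regular matrices are regular.

**Lemma 2.** Let $Y$ be regular.

(a) If $\|h\|=1$ and $\mathbb E\|Yh\|^2\ge t^2$ with $t\ge C$, then $\Pr(\|Yh\|\le t/2)\le e^{-ct^2}$.

(b) For bounded sets $\mathcal G,\mathcal H$, with probability at least $1-e^{-t^2/2}$,
$$\sup_{d\in\mathcal G,\,h\in\mathcal H}d^\top Yh\le C\big(\operatorname{gw}\mathcal G\operatorname{rad}\mathcal H+\operatorname{gw}\mathcal H\operatorname{rad}\mathcal G+t\operatorname{rad}\mathcal G\operatorname{rad}\mathcal H\big).$$

*Proof.* By a limit argument, it suffices to treat finitely many variables. A uniform variable on $[-1,1]$ is a 1-Lipschitz function of a Gaussian one, so concentration applies to Lipschitz functions of $Y$. In (a), the variance bound gives $\mathbb E\|Yh\|\ge3t/4$, and the tail bound finishes the proof.

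In (b), the supremum is convex in $Y$. By Jensen's inequality, its mean does not decrease when the uniform variables are replaced by random signs, and then by $\sqrt{\pi/2}$ times Gaussians. The resulting Gaussian matrix has covariance at most $C^2I$. Adding an independent centered Gaussian matrix turns it into $CZ$, again without decreasing the mean. Apply Chevet's inequality and concentration. ∎

Under Assumption 2, put $M_0=\begin{bmatrix}I\\K_0\end{bmatrix}$, $G_0=\begin{bmatrix}0\\I\end{bmatrix}$, and $G_j=M_0A_0^{j-1}B$ for $j\ge1$. Then $\phi=\phi^w+\sigma\phi^\nu$, where
$$\phi^w(k)=\sum_{j\ge0}M_0A_0^jw(k-1-j),\qquad\phi^\nu(k)=\sum_{j\ge0}G_j\nu(k-j).$$
The norms of the coefficients sum to at most $C$, so
$$\|\phi(k)\|\le C\sigma\sqrt n. \tag{7}$$

In case (W), let $\Psi=\Phi$. In case (P), let
$$\Psi=[\phi^w(0)\cdots\phi^w(T-1)\ \ \phi^\nu(0)\cdots\phi^\nu(N-1)].$$
Young's convolution inequality shows that $\Psi$ is regular in both cases.

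Fix a row $i$ and write $\Psi=\Psi^0+\Psi'$, where $\Psi^0$ is the contribution of the scalar sequence $w_i$. The columns of $\Psi^0$ have norm at most $C$. The matrix $\Psi'$ is regular and independent of $w_i$. Hence, for any set $S$ of columns determined by $w_i$, Lemma 2(b) gives w.h.p.
$$\|\Psi_S\|\le C\big(\sqrt n+\sqrt{|S|}\big). \tag{8}$$

Moreover,
$$\mathbb E\|\Psi'h\|^2\ge cn\|h\|^2\qquad\text{for all }h. \tag{9}$$
To see this, let $h^w$ consist of the first $T$ entries of $h$, extended by zero to $\mathbb Z$. Put $R_l=\sum_{j\ge0}h^w_{l+j}A_0^j\Pi$, where $\Pi=I-e_ie_i^\top$. The disturbance part of $\Psi'h$ is $M_0\sum_lR_lw(l-1)$, whose second moment is at least $\frac13\sum_l\|R_l\|_F^2$. Since $h_l^w\Pi=R_l-A_0R_{l+1}$, this is at least $c(n-1)\|h^w\|^2$.

The input part is independent and centered, so its second moment adds. This proves (9) in case (W). In case (P), the identity $[-K_0\ \ I]\phi^\nu(k)=\nu(k)$ shows that the input part contributes at least $cm(\|h\|^2-\|h^w\|^2)$. Taking traces in the Gramian condition gives $m\ge cn$, and (9) follows.

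Attach the slack $s_k=s_{ik}$ to each of the first $T$ columns of $\Psi$. In case (P), attach to the column $\phi^\nu(j)$ the least $s_{ik}$ with $k<T$ and $k\equiv j\pmod N$. The next lemma is a weighted form of the null space property from compressed sensing [22].

**Lemma 3.** Let Assumption 2 hold, let $T\ge Cn$, and fix a unit vector $e$. W.h.p., for all $h$,
$$\Psi h=e\ \Rightarrow\ \sum_ks_k|h_k|\ge\frac{cn}T,\qquad\quad\Psi h=0\ \Rightarrow\ \sum_ks_k|h_k|\ge\frac{cn}T\|h\|_1.$$

*Proof.* Let $\mu=\epsilon n$ and $\omega_k=s_kT/\mu$, with $\epsilon$ chosen below. Until then, no constant depends on $\epsilon$ or on the number $\delta$ introduced later.

The first $T$ variables $\exp(-\omega_k)$ are independent, lie in $[0,1]$, and have total mean at most $\mu$. By Chernoff's bound, their sum is at most $2\mu$ with probability at least $1-\exp(-\mu/3)$. The sum over all columns is then at most $4\mu$. Condition on a sequence $w_i$ for which this holds.

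Let $\mathcal H$ be the unit ball of the norm
$$\|h\|_*=\max\Big\{\sqrt\mu\,\|h\|,\ \sum_k\omega_k|h_k|\Big\}.$$
For $h\in\mathcal H$ and any vector $\zeta$, the inequality $t_+^2\le2\exp(t)$ gives
$$\zeta^\top h\le1+\mu^{-1/2}\|(|\zeta|-\omega)_+\|\le1+\Big(\frac2\mu\sum_k\exp(|\zeta_k|-\omega_k)\Big)^{1/2}.$$
Taking $\zeta$ Gaussian yields $\operatorname{gw}\mathcal H\le C$. Taking $\zeta=\operatorname{sign}(h)$ yields $\|h\|_1\le C$, and hence $\|\Psi^0h\|\le C$, on $\mathcal H$. Lemma 2(b), with $\mathcal G=\{e\}$ and $t=\sqrt\mu$, now shows that with probability at least $1-\exp(-\mu/2)$,
$$e^\top\Psi h\le C_1\|h\|_*\qquad\text{for all }h. \tag{10}$$

Let $\mathcal H_1=\{h\in\mathcal H:\|h\|=\mu^{-1/2}\}$. By Sudakov's inequality, $\mathcal H_1$ contains a net of mesh $\delta\mu^{-1/2}$ with at most $\exp(C\epsilon n/\delta^2)$ points. By (9) and Lemma 2(a), each net point $h'$ satisfies $\|\Psi'h'\|\ge c_1\epsilon^{-1/2}$, except with probability $\exp(-c_2n)$.

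Apply Lemma 2(b) to the Euclidean unit ball and to $\{h\in2\mathcal H:\|h\|\le\delta\mu^{-1/2}\}$, with $t=\sqrt n$. W.h.p., every $h\in\mathcal H_1$ and its nearest net point $h'$ satisfy
$$\|\Psi'(h-h')\|\le C(\delta\epsilon^{-1/2}+1).$$
Choose $\delta$ with $C\delta\le c_1/2$. Then choose $\epsilon$ so small that the union bound over the net applies and
$$\|\Psi h\|\ge\tfrac12c_1\epsilon^{-1/2}-C>C_1\qquad\text{on }\mathcal H_1. \tag{11}$$

Suppose $h\ne0$ and $\Psi h\in\{0,e\}$. Then (10) gives $\|\Psi h\|\le C_1\|h\|_*$, so (11) shows that $h/\|h\|_*\notin\mathcal H_1$. Therefore $\|h\|_*=\sum_k\omega_k|h_k|$. The two claims follow from $\|h\|_*\ge\|\Psi h\|/C_1$ and $\|h\|_*\ge\|h\|_1/C$. ∎

### B. Proof of Proposition 1

The function $\operatorname{dist}(g,\mathcal Q_i)$ is 1-Lipschitz and vanishes with probability at least $e^{-n/250}$. By concentration, its mean is at most $\sqrt{n/125}\le\sqrt n/8$. It therefore exceeds $\sqrt n/4$ with probability at most $e^{-n/128}$. Also, $\|g\|_1\ge3n/4$ with probability tending to one, because $\sqrt{2/\pi}>3/4$.

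For $n\ge n_0$, there are thus a point $g$ with $\|g\|_1\ge3n/4$ and points $z_i\in\mathcal Q_i$ with $\|z_i-g\|\le\sqrt n/4$ for all $i$. Let $y\in\{\pm1\}^n$ be the sign vector of $g$. Then $z_i^\top y\ge n/2$.

Let $D$ have rows $y_iz_i^\top/(z_i^\top y)$. These lie in $(2/n)\mathcal Q_i$, and $Dy=y$. Finally, $[A'\ B']=\Theta-DM$ satisfies $[A'-I\ \ B']=(I-D)M$, which has rank less than $n$. ∎

### C. Proof of Theorem 1

Let $M=[A-I\ \ B]$ and $\psi_k=M\phi(k)=x(k+1)-x(k)-w(k)$. The vector $\psi_k$ is $\mathcal F_k$-measurable. Define
$$\mathcal Q_i=\{z:\ |z^\top\psi_k|\le ns_{ik}/2\text{ for all }k<T\}.$$
Šidák's inequality gives $\gamma(\mathcal Q_i)\ge\prod_{k<T}f_{ik}$, where $f_{ik}=f\big(ns_{ik}/(2\|\psi_k\|)\big)$.

The function $f^{-1/2}-1$ is positive and decreasing. Its integral $I_0$ over $(0,\infty)$ is finite, since it has order $t^{-1/2}$ at zero and a Gaussian tail. Integrating over its level sets and using Assumption 1 gives
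$$\mathbb E\big[f_{ik}^{-1/2}\mid\mathcal F_k\big]\le1+2\beta I_0\|\psi_k\|/n.$$
Hence
$$\exp(-2\beta I_0V_T/n)\prod_{k<T}f_{ik}^{-1/2}$$
is a nonnegative supermartingale in $T$, starting at 1. By the maximal inequality, with probability at least $1-ne^{-n/1000}$ it stays below $e^{n/1000}$ for all $i$ and $T$.

On this event, $\gamma(\mathcal Q_i)\ge e^{-n/250}$ whenever $\beta V_T\le n^2/(2000I_0)$. Take $D$ from Proposition 1. The residual of $\Theta-DM$ at time $k$ is $w(k)+D\psi_k$. It lies in $\mathcal W$ because $|(D\psi_k)_i|\le s_{ik}$. Thus $\Theta-DM\in\Sigma_T$.

The last assertion follows from $V_T\le(2R+1)\sqrt n\,T$. ∎

### D. Proof of Theorem 2

By a union bound, it suffices to treat one row $i$.

**Part (b).** Linear programming duality and Lemma 3 give
$$\sup\{e^\top d:\ |\Psi^\top d|\le s\}=\inf\Big\{\sum_ks_k|h_k|:\ \Psi h=e\Big\}\ge cn/T.$$
In both cases, $|\Psi^\top d|\le s$ implies $|d^\top\phi(k)|\le2\sigma s_{ik}$ for all $k<T$. Apply (3) to $d/(2\sigma)$.

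**Parts (a) and (c), case (P).** Let $q=\lfloor T/N\rfloor\ge1$. For each residue $j$ modulo $N$, let $k_j^+$ and $k_j^-$ be the sampling times in that class at which $w_i$ is largest and smallest. Let $S$ be the set of residues for which both $1-w_i(k_j^+)$ and $1+w_i(k_j^-)$ are at most $8/q$. Residues belong to $S$ independently, each with probability at least $1-2e^{-4}$. Thus $|S|\ge N/2$ w.h.p.

Condition on $w_i$. Let $Y$ and $E_\pm$ have columns $\phi^\nu(j)$ and $\phi^w(k_j^\pm)$, for $j\in S$. By (8), w.h.p. all three have norm at most $C\sqrt N$.

For a unit vector $d=(d_x,d_u)$, the Gramian condition gives
$$\sum_{l\ge0}\|G_l^\top d\|^2\ge\|d_u\|^2+\|d_x+K_0^\top d_u\|^2/L\ge c.$$
On the other hand,
$$3\,\mathbb E\big(d^\top\phi^\nu(j)\big)^2=\sum_{l=0}^{N-1}\Big\|\sum_{t\ge0}G_{l+tN}^\top d\Big\|^2.$$
The square roots of these two sums differ by at most $2\sum_{l\ge N}\|G_l\|$, which tends to zero as $n$ grows. Hence $\mathbb E\|Y^\top d\|^2\ge cN$.

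By Lemma 2(a), $\|Y^\top d\|\ge2c_3\sqrt N$ except with probability $e^{-cN}$. Apply this on a net of the unit sphere of mesh $c_3/C$, which has at most $e^{C'n}$ points. None of these constants depends on $C_0$. For large $C_0$, therefore, w.h.p.
$$\|Y^\top d\|\ge c_3\sqrt N\,\|d\|\qquad\text{for all }d.$$

For arbitrary $d$, let $\ell^\pm$ be the vectors with entries $\ell^\pm_{ik_j^\pm}(\theta_i+d)$, $j\in S$. Then $\ell^\pm=\pm\sigma Y^\top d+\xi^\pm$, where $\xi^\pm$ is the sum of $\pm E_\pm^\top d$ and a vector with entries in $[0,8/q]$. Thus $\|\xi^\pm\|\le\kappa:=C\sqrt N(1/q+\|d\|)$. If $C_0$, and hence $\sigma$, is large enough,
$$(\ell^+)^\top\ell^-\le3\kappa^2-\tfrac12\sigma^2\|Y^\top d\|^2\le CN/q^2-c\sigma^2N\|d\|^2.$$
This fixes $C_0$. Dividing by $c\sigma^2N$ gives a feasible point of (5), with center $\theta_i$ and radius $C/(\sigma q)\le C'n/(\sigma T)$. Both (a) and (c) follow.

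**Parts (a) and (c), case (W).** Let $\tau=C_2n/T\le1$, with $C_2\ge1$ chosen below. Put
$$S=\{k<T:s_{ik}\le\tau\},\qquad a_k=-\operatorname{sign}(w_i(k))\,\phi(k).$$
If $\theta_i+d\in\mathcal P_i$, then $a_k^\top d\le\tau$ for $k\in S$. As in the static analysis of [10], the aim is to show that these vectors surround the origin. By Chernoff's bound and (8), w.h.p. $|S|\le2\tau T$ and $\|\Phi_S\|^2\le C\tau T$.

Write $\xi_k=(w(k-1),\nu(k))$. Then $\phi(k)$ equals $[M_0\ G_0]\xi_k$ plus a function of the earlier $\xi_l$, and $\|[M_0\ G_0]^{-1}\|\le1+L$.

Fix a unit vector $d$. The variable $d^\top[M_0\ G_0]\xi_k$ is symmetric, with variance at least $c$ and kurtosis at most 3. By the Paley–Zygmund inequality and symmetry, $|d^\top\phi(k)|\ge2c_4$ with probability at least $1/24$, given the earlier $\xi_l$. Independently of this, $w_i(k)$ has slack at most $\tau$ and any prescribed sign with probability $\tau/2$.

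So the event $\{k\in S,\ a_k^\top d\ge2c_4\}$ has probability at least $\tau/48$ given $(\xi_l)_{l<k}$, and it is determined by $(\xi_l)_{l\le k+1}$. Its number of occurrences at even times stochastically dominates a binomial variable. It therefore occurs at least $2c_5\tau T$ times, except with probability $e^{-c\tau T}$.

Moving $d$ by at most $\delta$ changes $a_k^\top d$ by more than $c_4$ for at most $C\delta^2\tau T/c_4^2$ indices in $S$. Choose $\delta$ to make this at most $c_5\tau T$. Then choose $C_2$ large enough for a union bound over a $\delta$-net of the sphere. W.h.p.,
$$\#\{k\in S:\ a_k^\top d\ge c_4\}\ge c_5\tau T\qquad\text{for every unit }d. \tag{12}$$
Thus $\theta_i+d\in\mathcal P_i$ implies $\|d\|\le\tau/c_4$, which is (a).

By (12), the convex hull of the $a_k$, $k\in S$, contains the ball of radius $c_4$ about the origin. Also, $\|\sum_{k\in S}a_k\|\le\|\Phi_S\|\sqrt{|S|}\le C\tau T$. Writing $-\sum_{k\in S}a_k$ as a nonnegative combination of the $a_k$ gives weights with
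$$\lambda_k\ge1,\qquad\sum_{k\in S}\lambda_ka_k=0,\qquad\sum_{k\in S}\lambda_k\le C\tau T.$$

By (a) and (7), the affine functions $\tau-a_k^\top d$ and $U+a_k^\top d$ are nonnegative on $\mathcal P_i-\theta_i$, for $k\in S$ and $U=C\tau\sqrt n$. By Farkas' lemma, each is a nonnegative combination of the functions (2) and the constant $1=(\ell^+_{i0}+\ell^-_{i0})/2$. Their products are therefore allowed in (5). For every $d$, (12) gives
$$\sum_{k\in S}\lambda_k(\tau-a_k^\top d)(U+a_k^\top d)=\tau U\sum_{k\in S}\lambda_k-\sum_{k\in S}\lambda_k(a_k^\top d)^2\le\tau T\big(C\tau U-c\|d\|^2\big).$$
Hence (5) is feasible with squared radius $C\tau U=C'n^{5/2}/T^2$. ∎

### E. Proof of Theorem 3

**Sufficiency.** Let $P=\sum_{j\ge0}(A_0^j)^\top A_0^j$. Then $I\preceq P\preceq CI$ and $A_0^\top PA_0=P-I$. So $K_0$ quadratically stabilizes the set $\{\Theta':\|\Theta'-\Theta\|\le c\}$.

By Theorem 2(a), members of $\Sigma_T$ are within $Cn^{3/2}/(\sigma T)$ of $\Theta$ in Frobenius norm, and members of $\mathcal I_{SM}$ are within $Cn^2/(\sigma T)$. Members of $\mathcal B_T$ are within $2\sqrt n\,r$, which Theorem 2(c) bounds. This proves (d) and the second halves of (a) and (b).

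**Necessity in (a).** Apply Theorem 1 with $\beta=1$ and, by (7), $R=C\sigma$.

**Necessity in (b).** Apply Theorem 2(b) to every coordinate vector. W.h.p.,
$$\mathcal I_{SM}\supseteq\Theta\oplus[\![\rho\mathbf 1\mathbf 1^\top]\!],\qquad\rho=cn/(\sigma T).$$
The matrix $M=[A-I\ \ B]$ has at most $2n$ columns, each of norm at most $C$. By Šidák's inequality, the set $\{z:\|M^\top z\|_\infty\le C_3\}$ has Gaussian measure at least $e^{-n/250}$ for a large constant $C_3$.

Use this set for every $\mathcal Q_i$ in Proposition 1. The entries of $DM$ are then at most $2C_3/n$ in magnitude. Hence $\Theta-DM\in\mathcal I_{SM}$ when $T\le cn^2/\sigma$. Every interval matrix containing $\Sigma_T$ contains $\mathcal I_{SM}$.

**Part (c).** Fix a row $i$, and suppose $\Phi y=0$ with $\|y\|_1=1$. In case (W), put $h=y$. In case (P), form $h$ by appending to $y$ the entries $\sigma\sum_{k\equiv j}y_k$. Then $\Psi h=0$ and $\|h\|_1\ge1$, while $\sum_ks_k|h_k|\le2\sigma\sum_{k<T}s_{ik}|y_k|$. Lemma 3 gives
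$$\sum_{k<T}y_kw_i(k)\le1-\sum_{k<T}s_{ik}|y_k|\le1-\rho,\qquad\rho=cn/(\sigma T)\le1.$$
By duality, some parameter vector has all its residuals in row $i$ bounded by $1-\rho$.

For any weights, the quadratic in (4) therefore has minimum at most $1-\rho$. So the set (4) contains a translate of $\{d:d^\top H_id\le\rho\}$, where $H_i=\sum_k\lambda_{ik}\phi(k)\phi(k)^\top$. By (7), $\operatorname{tr}H_i\le C\sigma^2n$.

Averaging over signs gives $b\in\{\pm1\}^n$ such that $\tilde b=(b,0)$ satisfies $\sum_i\tilde b^\top H_i\tilde b\le C\sigma^2n^2$. At least half of the rows then have $\tilde b^\top H_i\tilde b\le2C\sigma^2n$. Set $a_i=b_i\sqrt{\rho/(2C\sigma^2n)}$ for these rows and $a_i=0$ for the others.

The ellipsoidal model contains a segment $[A_c+tab^\top\ \ B_c]$, $|t|\le1$, and $b^\top a\ge cn/\sqrt{\sigma^3T}$. This exceeds 2 when $T\le cn^2/\sigma^3$. Lemma 1 then excludes a common gain. ∎

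## References

[1] J. Coulson, J. Lygeros and F. Dörfler, "Data-enabled predictive control: In the shallows of the DeePC," *European Control Conference*, 2019.

[2] H. J. van Waarde, J. Eising, M. K. Camlibel and H. L. Trentelman, "The informativity approach to data-driven analysis and control," arXiv:2302.10488, 2023.

[3] A. Alanwar, Y. Stürz and K. H. Johansson, "Robust data-driven predictive control using reachability analysis," *European Journal of Control*, 2022.

[4] E. Fogel and Y. F. Huang, "On the value of information in system identification: Bounded noise case," *Automatica*, 1982.

[5] A. Bisoffi, C. De Persis and P. Tesi, "Trade-offs in learning controllers from noisy data," *Systems & Control Letters*, 2021.

[6] R. Quartullo, A. Garulli and M. Leomanni, "Data-driven robust predictive control with interval matrix uncertainty propagation," arXiv:2603.15063, 2026.

[7] E.-W. Bai, H. Cho and R. Tempo, "Convergence properties of the membership set," *Automatica*, 1998.

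[8] Y. Li, J. Yu, L. Conger, T. Kargin and A. Wierman, "Learning the uncertainty sets of linear control systems via set membership: A non-asymptotic analysis," *International Conference on Machine Learning*, 2024.

[9] X. Zeng, J. Yu and N. Ozay, "System identification under bounded noise: Optimal rates beyond least squares," *IEEE Control Systems Letters*, 2025.

[10] Y. Yi and M. Neykov, "Non-asymptotic bounds for the $\ell_\infty$ estimator in linear regression with uniform noise," *Bernoulli*, 2024.

[11] A. Shakouri, H. J. van Waarde and M. K. Camlibel, "Experiment design for set-membership identification: From prior knowledge to universal inputs," arXiv:2607.00844, 2026.

[12] A. Peregudin and N. T. Dinh, "Minimal experiments for robust stabilization: Information, spectral geometry, and duration," arXiv:2610.02187, 2026.

[13] M. Simchowitz, H. Mania, S. Tu, M. I. Jordan and B. Recht, "Learning without mixing: Towards a sharp analysis of linear system identification," *Conference on Learning Theory*, 2018.

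[14] E. D. Gluskin, "Extremal properties of orthogonal parallelepipeds and their applications to the geometry of Banach spaces," *Mathematics of the USSR-Sbornik*, 1989.

[15] T. Rothvoss, "Constructive discrepancy minimization for convex sets," *SIAM Journal on Computing*, 2017.

[16] L. Lovász and A. Schrijver, "Cones of matrices and set-functions and 0–1 optimization," *SIAM Journal on Optimization*, 1991.

[17] L. Chisci, J. A. Rossiter and G. Zappa, "Systems with persistent disturbances: Predictive control with restricted constraints," *Automatica*, 2001.

[18] S. Boucheron, G. Lugosi and P. Massart, *Concentration Inequalities*, Oxford University Press, 2013.

[19] Z. Šidák, "Rectangular confidence regions for the means of multivariate normal distributions," *Journal of the American Statistical Association*, 1967.

[20] R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, 2018.

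[21] P. P. Khargonekar and A. Tannenbaum, "Non-Euclidian metrics and the robust stabilization of systems with parameter uncertainty," *IEEE Transactions on Automatic Control*, 1985.

[22] S. Foucart and H. Rauhut, *A Mathematical Introduction to Compressive Sensing*, Birkhäuser, 2013.
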